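# Non-linear approximation and regression on the hyper-sphere with Gaussians of a single bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a function of inhomogeneous smoothness on $\mathbb S^d$, $d\ge2$, can be represented by $N$ Gaussian spherical basis functions with one fixed bandwidth, free centers and unrestricted coefficients. Let $1\le p\le2$, $0<r<p$ and $\delta=1/r-1/p<s/d$. The worst-case $\mathbb L^p$ error over a ball of the Besov space $B^s_{r,q}$ is $N^{-\tau+o(1)}$, where $\tau=\min(s/d-\delta/2,\,2s/d-2\delta)$. When $s/d\ge3\delta/2$, this exponent lies exactly halfway between those of linear and non-linear needlet approximation. In Euclidean space, by contrast, free centers do not improve on the linear exponent. We also treat regression with uniform design, for $p=2$ and $s>d/r$. Least squares over uniformly bounded sums of Gaussians, penalized by the number of centers, has worst-case squared risk $n^{-2\tau/(2\tau+1)+o(1)}$.

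**Keywords:** Spherical basis functions, needlets, non-linear approximation, non-parametric regression, Besov spaces.

**Mathematics Subject Classification:** 41A25, 41A46, 62G08.

## 1 Introduction

Fields measured around the globe, such as gravity or temperature, tend to be smooth over large regions and irregular in a few places. Two families of building blocks compete to represent them. Spherical basis functions (SBFs) are the rotations of one zonal kernel (Narcowich and Ward (1996)). Needlets form a localized frame with one layer for each dyadic scale (Narcowich et al. (2006a,b)). Needlet thresholding is nearly minimax over Besov balls in density estimation (Baldi et al. (2009)) and in regression with uniform design (Monnier (2011)).

Monnier argues for needlets by recalling an objection of Li (1999): an SBF has a single scale, so it should be poor at separating local from global features. This is convincing when the centers are evenly spread. It is less clear when they are free, since nearby kernels with canceling coefficients create fine scales of their own.

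The existing theory does not decide the matter for an analytic kernel. Approximation with well-distributed centers is understood (Mhaskar et al. (1999, 2010); see Li et al. (2026) for analytic kernels). Mhaskar (2004) asked when approximation by Gaussians in Euclidean space is necessarily linear, and gave an answer in terms of the separation of the centers. Wavelet-like non-linear rates are known for singular kernels such as surface splines (DeVore and Ron (2010)), for Gaussians of varying bandwidths (Hangelbroek and Ron (2010)), and for Newtonian kernels whose poles approach the sphere (Ivanov and Petrushev (2020)). In these three cases the dictionary itself contains arbitrarily fine scales. To our knowledge, the non-linear rate was not known for any fixed analytic kernel on $\mathbb S^d$, $d\ge2$.

We find its exponent for the Gaussian kernel and the losses $\mathbb L^p$, $1\le p\le2$. The key fact is that a needlet of frequency $L$ costs $L^{d/2+o(1)}$ Gaussians. A Euclidean bump of the same width requires at least $cL^d$. Hence single-scale Gaussians on the sphere do adapt to local features, but remain polynomially behind needlets on the Besov balls with $r<p$. We deduce the exact risk exponent of penalized least squares in Monnier's regression model. Our bounds match up to factors $N^\varepsilon$. The coefficients involved are extremely large, and we make no claim about numerical stability.

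The lower bound uses the fact that exponential sums generate matrices of low rank, whereas perturbed identity matrices have high rank (see Alon (2009)). We evaluate the sums at midpoints of chords of the sphere, which is where curvature enters.

For the upper bound, we write a needlet as a superposition of Gaussians with complex centers. These are analogues of evanescent waves (Berry (1994); Parolin et al. (2023)). We then pass holomorphic curves through the complex centers and sample these curves where they are real. This step is inspired by holomorphic Peano curves (Salem and Zygmund (1945)) and by Hölder interpolation on porous sets (Dyn'kin (1980)).

Section 2 recalls what we need about needlets, and Section 3 describes the setting. The results are stated in Section 4. Section 5 derives them from two propositions, which are proved in Sections 6 and 7.

The constants $c,C>0$ may change from line to line and depend only on fixed parameters. We write $a\approx b$ when $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$ and the imaginary unit is $\mathrm i$.

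## 2 Needlets and Besov spaces on the sphere

The facts in this section are from Narcowich et al. (2006a,b).

Let $P_l(x\cdot y)$ be the kernel of the projection on spherical harmonics of degree $l$, so that $P_l(1)\approx(1+l)^{d-1}$. If $a$ is smooth and supported in $[1/2,2]$, then for every $A>0$ and $L\ge1$,
$$\Big|\sum_l a(l/L)P_l(x\cdot y)\Big|\le CL^d(1+L|x-y|)^{-A}.\tag{1}$$
The constant depends only on $d$, $A$ and bounds on finitely many derivatives of $a$.

For every $L$ there is a cubature formula with positive weights and at most $CL^d$ nodes that is exact up to degree $L$. For degree $2^{j+2}$ we denote the nodes by $\mathcal Z_j$. They can be chosen $C2^{-j}$-dense, with weights $\lambda_\eta\approx2^{-jd}$.

Fix a smooth $b\ge0$ supported in $[1/2,2]$ with $\sum_{j\ge0}b^2(l/2^j)=1$ for $l\ge1$. Put $\Psi_j=\sum_lb(l/2^j)P_l$ and, for $\eta\in\mathcal Z_j$,
$$\psi_{j,\eta}(x)=\sqrt{\lambda_\eta}\,\Psi_j(x\cdot\eta),\qquad \varphi_{j,\eta}(x)=2^{-jd}\Psi_j(x\cdot\eta).$$
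Thus $\varphi_{j,\eta}$ is the needlet $\psi_{j,\eta}$ rescaled to have height of order one. With $\beta_{j,\eta}=(f,\psi_{j,\eta})$, we have $f=P_0*f+\sum_{j,\eta}\beta_{j,\eta}\psi_{j,\eta}$. Moreover, for $0<p\le\infty$,
$$\Big\|\sum_\eta c_\eta\psi_{j,\eta}\Big\|_p\le C2^{jd(1/2-1/p)}\|c\|_{\ell^p}.\tag{2}$$

For $s>0$ and $0<r,q\le\infty$, we use the equivalent Besov quasi-norm
$$\|f\|_{B^s_{r,q}}=|P_0*f|+\Big\|\big(2^{j(s+d/2-d/r)}\|\beta_{j,\cdot}\|_{\ell^r}\big)_{j\ge0}\Big\|_{\ell^q},$$
and write $B^s_{r,q}(M)$ for the ball of radius $M$. Needlet synthesis is bounded, and in particular
$$\Big\|\sum_\eta c_\eta\psi_{j,\eta}\Big\|_{B^s_{r,q}}\le C2^{j(s+d/2-d/r)}\|c\|_{\ell^r}.\tag{3}$$

## 3 Setting and notations

Throughout, $d\ge2$ and $\kappa>0$ are fixed. For $x,w\in\mathbb S^d$, the Gaussian $e^{-\kappa|x-w|^2/2}$ equals $e^{-\kappa}e^{\kappa x\cdot w}$. We therefore consider the networks
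$$\mathcal G_N=\Big\{x\mapsto\sum_{i=1}^Na_ie^{\kappa x\cdot w_i}:\ a_i\in\mathbb R,\ w_i\in\mathbb S^d\Big\}.$$

In the regression model we observe $n$ independent copies $(Y_i,T_i)$ of
$$Y=f(T)+\sigma V,\qquad T\sim\mathcal U(\mathbb S^d),\quad V\sim\mathcal N(0,1),$$
with $T$ and $V$ independent and $\sigma>0$. The analogue of hard thresholding for a general dictionary is least squares with a penalty on the number of terms. Given $R>0$, let $(\hat N,\hat f)$ minimize, up to an additive error of $1$, the criterion
$$\sum_{i=1}^n(Y_i-F(T_i))^2+N\log^2n\quad\text{over}\quad 1\le N\le n,\ F\in\mathcal G_N,\ \|F\|_\infty\le R.\tag{4}$$
A measurable choice is obtained by using countable dense subsets.

## 4 Rates for $\mathbb L^p$ norms and Besov spaces on the sphere

We set
$$\delta=\frac1r-\frac1p,\qquad \tau=\min\Big(\frac sd-\frac\delta2,\ \frac{2s}d-2\delta\Big).$$

**Theorem 4.1.** *Let $d\ge2$, $1\le p\le2$, $0<r<p$, $0<q\le\infty$ and $s>d\delta$. For every $\varepsilon>0$ and all $N\ge1$,*
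$$cN^{-\tau}\le\sup_{f\in B^s_{r,q}(M)}\ \inf_{F\in\mathcal G_N}\|f-F\|_p\le C(\varepsilon)N^{-\tau+\varepsilon}.$$

Truncating the needlet expansion gives the linear exponent $s/d-\delta$, and selecting the best $N$ needlets gives $s/d$. The exponent $\tau$ is always strictly between the two. It is their mean when $s/d\ge3\delta/2$.

**Theorem 4.2.** *Let $d\ge2$, $p=2$, $0<r<2$, $0<q\le\infty$ and $s>d/r$. There is $C_0$ such that, if $R\ge C_0M$, then for every $\varepsilon>0$ and all large $n$ the estimator (4) satisfies*
$$n^{-\frac{2\tau}{2\tau+1}-\varepsilon}\le\sup_{f\in B^s_{r,q}(M)}\mathbb E\|\hat f-f\|_2^2\le n^{-\frac{2\tau}{2\tau+1}+\varepsilon}.$$

**Remark 4.1.** For $1\le r<2$, this rate is $n^{-2s_*/(2s_*+d)}$ with $s_*=s-d\delta/2$. Needlet thresholding attains the same expression with $s_*=s$, up to logarithms (Monnier (2011, Theorem 6.1)). The classical rate of linear estimators corresponds to $s_*=s-d\delta$ (Donoho and Johnstone (1998)). For $B^3_{1,q}(\mathbb S^2)$, the needlet, Gaussian and linear exponents are $3/4$, $5/7$ and $2/3$.

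**Remark 4.2.** Theorem 4.2 concerns the estimator (4). By Theorem 4.1, any estimator with values in $\mathcal G_N$ that attains the minimax rate needs $N\ge cn^{s/(\tau(2s+d))}$. This is polynomially more than the $n^{d/(2s+d)}$ terms that needlets require.

**Remark 4.3.** The proof of the upper bound in Theorem 4.1 also works for $p>2$. We do not determine the rate there.

## 5 Proof of the rates

Both theorems rest on the following two propositions.

**Proposition 5.1.** *Let $1\le p\le2$. There are constants $K_0$ and $c$ such that the following holds for all large $j$. Let $\Lambda\subset\mathcal Z_j$ consist of $k\ge1$ points at mutual distance at least $K_02^{-j/2}$, and let $f=\sum_{\eta\in\Lambda}\varphi_{j,\eta}$. If $N\le ck2^{jd/2}$ and $F\in\mathcal G_N$, then*
$$\|f-F\|_p\ge c\,(k2^{-jd})^{1/p}.$$

**Proposition 5.2.** *For all $\varepsilon,A>0$ there is $C$ such that, for every $j$ and $\eta\in\mathcal Z_j$, some $F\in\mathcal G_N$ with $N\le C2^{j(d/2+\varepsilon)}$ satisfies*
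$$\|\varphi_{j,\eta}-F\|_\infty\le C2^{-jA}.$$

We also need the classical linear construction (compare Mhaskar et al. (1999)).

**Lemma 5.1.** *Let $g$ be a spherical polynomial of degree at most $L$, where $L\ge1$.*

*a) We have $g(x)=\int e^{\kappa x\cdot w}\tilde g(w)\,dw$ for a polynomial $\tilde g$ of degree at most $L$ with $\|\tilde g\|_\infty\le C^LL!\,\|g\|_\infty$.*

*b) There is $F\in\mathcal G_N$ with $N\le CL^d$ and $\|g-F\|_\infty\le C^L\|g\|_\infty/L!$.*

*Proof.* By the Funk–Hecke formula, the kernel $e^{\kappa x\cdot w}$ acts on harmonics of degree $l$ with the eigenvalue
$$(2\pi)^{\frac{d+1}2}\kappa^{-\frac{d-1}2}I_{l+\frac{d-1}2}(\kappa)\ \ge\ \frac{2\pi^{(d+1)/2}(\kappa/2)^l}{\Gamma(l+\frac{d+1}2)},$$
where $I_\nu$ is the modified Bessel function. This gives a).

For b), apply a positive cubature formula of degree $3L$ to the integral in a). It is exact if the exponential is replaced by its Taylor polynomial of degree $2L$. The error is therefore at most $C^LL!\,\|g\|_\infty/(2L)!$. ∎

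### 5.1 Lower bound in Theorem 4.1

By (3), the function $f$ of Proposition 5.1 has Besov norm at most $C2^{j(s-d/r)}k^{1/r}$. After rescaling $f$, we see that the worst-case error is at least
$$c\,2^{-j(s-d\delta)}k^{-\delta}\qquad\text{whenever } N\le ck2^{jd/2}.$$
Since $\mathcal Z_j$ is $C2^{-j}$-dense, we may take $k\approx2^{jd/2}$ and $2^{jd}\approx N$. This gives $cN^{-(s/d-\delta/2)}$. We may also take $k=1$ and $2^{jd/2}\approx N$, which gives $cN^{-(2s/d-2\delta)}$. ∎

### 5.2 Upper bound in Theorem 4.1

Choose $j_*$ with $2^{j_*d}\approx N$. From the needlet expansion of $f$, keep the constant and all levels $j\le j_*$. At each level $j_*<j\le2j_*$, keep the $k_j=\lceil N2^{-jd/2}\rceil$ largest coefficients. Call the resulting sum $f_N$.

Removing the $k$ largest entries of a sequence $c$ leaves an $\ell^p$ norm of at most $k^{-\delta}\|c\|_{\ell^r}$. Hence (2) gives
$$\|f-f_N\|_p\le C\sum_{j_*<j\le2j_*}2^{-j(s-d\delta)}\big(2^{jd/2}/N\big)^{\delta}+C\sum_{j>2j_*}2^{-j(s-d\delta)}.$$
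The terms of the first sum form a geometric progression. Its extreme terms are of orders $N^{-(s/d-\delta/2)}$ and $N^{-(2s/d-2\delta)}$. The second sum is of the latter order. Thus $\|f-f_N\|_p\le CN^{-\tau}\log N$.

Approximate the levels $j\le j_*$ together by Lemma 5.1. Approximate each remaining needlet by Proposition 5.2, with $A$ large. The resulting network is within $o(N^{-\tau})$ of $f_N$ in $\mathbb L^\infty$, and its number of centers is at most
$$CN+C\sum_{j_*<j\le2j_*}k_j2^{j(d/2+\varepsilon)}\le CN^{1+2\varepsilon/d}.$$
Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

If $s>d/r$, then (2) with $p=\infty$ bounds $f$ and $f_N$ uniformly by $CM$. So there is $C_0$ such that $f$ and, for large $N$, the network above are bounded by $C_0M$.

### 5.3 Proof of Theorem 4.2

*Entropy.* We first show that, for $N\le n$ and $n$ large, the set $\{F\in\mathcal G_N:\|F\|_\infty\le R\}$ contains a $1/n$-net for $\mathbb L^\infty$ with at most $n^{CN}$ elements.

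Let $\rho(t)=\sum_{l>2n}(\kappa t)^l/l!$. For $F=\sum a_ie^{\kappa x\cdot w_i}$, put
$$F^\circ(x)=F(x)-\sum_i a_i\rho(x\cdot w_i).$$
Fix $x$, and let $\pi_x$ be the polynomial of degree less than $N$ that interpolates $\rho$ at the distinct values of $x\cdot w_i$. Newton's formula and Cauchy's estimate for divided differences give
$$\sup_{[-1,1]}|\pi_x|\le C\sup_{|t|\le4}|\rho(t)|\le C^n/(2n)!.$$
Apply Lemma 5.1 a) to $g(w)=\pi_x(x\cdot w)$. We obtain
$$|F(x)-F^\circ(x)|=\Big|\sum_ia_ig(w_i)\Big|=\Big|\int F\tilde g\Big|\le\frac{C^nn!}{(2n)!}\le n^{-2}.$$

The function $F^\circ$ is a polynomial of degree at most $2n$. By Bernstein's inequality, the sup norm of such a polynomial is at most twice its maximum on a fixed grid of $O(n^d)$ points. Compare each grid value of $F^\circ$ with all multiples of $n^{-2}$ in $[-R-1,R+1]$. Two networks with the same outcomes are within $4n^{-2}$ of each other.

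The outcomes are the signs of $m\approx n^{d+2}$ polynomials of degree at most $D=2n+1$ in the $k=(d+2)N$ parameters. For $m\ge k$, there are at most $(8eDm/k)^k$ such sign patterns (Warren (1968); Goldberg and Jerrum (1995)). This proves the claim.

*Oracle inequality.* This step is a standard model selection argument (see Barron et al. (1999)). Let $\|\cdot\|$ be the $\mathbb L^2$ norm for the uniform probability. Put
$$\ell(F)=\sum_{i\le n}\big\{(F-f)^2(T_i)-2\sigma V_i(F-f)(T_i)\big\},$$
which differs from the sum of squares in (4) by a term independent of $F$. For $\|F\|_\infty\le R$ and $\lambda=\lambda(\sigma,R)>0$ small,
$$\mathbb Ee^{-\lambda\ell(F)}=\Big(\mathbb Ee^{-(\lambda-2\lambda^2\sigma^2)(F-f)^2(T)}\Big)^n\le e^{-\lambda n\|F-f\|^2/2}.$$
For large $n$ we have $\sum_{N\ge1}n^{CN}e^{-\lambda N\log^2n/2}\le1$. Summing over the nets and using Jensen's inequality, we get
$$\mathbb E\sup_{N,F}\Big\{\tfrac n2\|F-f\|^2-\ell(F)-\tfrac12N\log^2n\Big\}\le C.$$
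The constant accounts for the passage from the nets to all admissible $F$. By the definition of $\hat f$, it follows that for every admissible pair $(N,F)$,
$$\mathbb E\big\{n\|\hat f-f\|^2+\hat N\log^2n\big\}\le2n\|F-f\|^2+2N\log^2n+C.\tag{5}$$

*Conclusion.* Take $N\approx n^{1/(2\tau+1)}$ and the network of Section 5.2. The right side of (5) is then at most $Cn^{1/(2\tau+1)+\varepsilon}$, uniformly over the ball. This proves the upper bound.

By Markov's inequality, we also have $\hat N\le N_*=\lceil Cn^{1/(2\tau+1)+\varepsilon}\rceil$ with probability at least $1/2$, for every $f$ in the ball. Theorem 4.1 provides an $f$ at distance at least $cN_*^{-\tau}$ from $\mathcal G_{N_*}$. Since $\varepsilon$ is arbitrary, this proves the lower bound. ∎

## 6 Proof of Proposition 5.1

From now on $L=2^j$ is large.

### 6.1 Two preliminary lemmas

Since $|w_i|=1$, a network extends by its defining formula to a solution of $\Delta u=\kappa^2u$ on $\mathbb R^{d+1}$. We extend needlets to solutions of the same equation. Put $\nu_l=l+(d-1)/2$ and
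$$\mathcal J(\nu,t)=\sum_{i\ge0}\frac{(\kappa t/2)^{2i}}{i!\,(\nu+1)\cdots(\nu+i)}.$$
For $t\ge0$ and $x\in\mathbb S^d$, define
$$u_\eta(tx)=L^{-d}\sum_lb(l/L)\,t^l\,\frac{\mathcal J(\nu_l,t)}{\mathcal J(\nu_l,1)}\,P_l(x\cdot\eta).$$
A homogeneous harmonic polynomial $H$ of degree $l$ satisfies $\Delta(|z|^{2i}H)=4i(i+\nu_l)|z|^{2i-2}H$. Hence $\Delta u_\eta=\kappa^2u_\eta$, and $u_\eta=\varphi_{j,\eta}$ on the sphere. We write $\mathcal D=L^{-1}z\cdot\nabla=L^{-1}t\partial_t$.

**Lemma 6.1.** *For every integer $m\ge0$ and every $A>0$,*
$$|\mathcal D^mu_\eta(z)|\le C(1+L|z-\eta|)^{-A}\qquad\text{for }|z|\le1+1/L.$$
*Moreover, there is $c_0>0$ such that $\mathcal D^du_\eta(t\eta)\ge c_0$ for $1-2/L\le t\le1$.*

*Proof.* We have $\mathcal D^mu_\eta(tx)=L^{-d}\sum_lb(l/L)a_t(l/L)P_l(x\cdot\eta)$, where, with $\nu=Lv+(d-1)/2$,
$$a_t(v)=\frac{t^{Lv}}{\mathcal J(\nu,1)}\sum_{i\ge0}\frac{(v+2i/L)^m(\kappa t/2)^{2i}}{i!\,(\nu+1)\cdots(\nu+i)}.$$
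On the domain $\{\operatorname{Re}v>1/4,\ |v|<3\}$ we have $\mathcal J(\nu,1)=1+O(1/L)$. So $a_t$ is holomorphic there and bounded by $Ce^{-L(1-t)_+/4}$. Cauchy's estimates and (1) give the first claim.

At $x=\eta$ all terms are non-negative. Also $a_t\ge c$ on $[1/2,2]$ when $1-2/L\le t\le1$. This gives the second claim. ∎

**Lemma 6.2.** *Let $\mathbf 1_x$ denote the canonical basis vectors. Suppose that, for $m$ indices $x$, row $x$ of a square matrix is within Euclidean distance $a_x/2$ of $a_x\mathbf 1_x$, with $a_x>0$. Then the rank is at least $3m/4$.*

*Proof.* If $\Pi$ projects on the row space, the rank is $\sum_x|\Pi\mathbf 1_x|^2$. For each of the $m$ indices, $|\Pi\mathbf 1_x|^2\ge3/4$. ∎

### 6.2 The matrix of midpoints

For each $\eta\in\Lambda$, choose a maximal $K_0/L$-separated subset of the cap $\{|x-\eta|\le L^{-1/2}\}$. Let $\mathcal X$ be the union of these sets, so that $\#\mathcal X\approx kL^{d/2}$ once $K_0$ is fixed. For $x\in\mathcal X$, let $\eta_x$ be the center of its cap, and let $x^*=2(x\cdot\eta_x)\eta_x-x$ be its mirror image through $\eta_x$. The points $x^*$ are also $K_0/L$-separated.

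Put $t_0=1-1/L$. To a function $u$ on the unit ball we attach the matrix
$$\mathbf M[u]_{x,y}=(\mathcal D^du)\Big(t_0\,\frac{x+y^*}2\Big),\qquad x,y\in\mathcal X.$$

*A network has low rank.* The function $\mathcal D^de^{\kappa z\cdot w}$ is $e^{\kappa z\cdot w}$ times a polynomial of degree $d$ in $z\cdot w$. At $z=t_0(x+y^*)/2$, it is a sum of $d+1$ products of a function of $x$ and a function of $y$. Hence
$$\operatorname{rank}\mathbf M[F]\le(d+1)N\qquad\text{for }F\in\mathcal G_N.\tag{6}$$

*The matrix of $u=\sum_{\eta\in\Lambda}u_\eta$ is nearly diagonal.* Fix a row $x$ and a center $\eta$, and set $\omega=2\eta/t_0-x$. Then
$$t_0\frac{x+y^*}2-\eta=\frac{t_0}2(y^*-\omega).$$
By Lemma 6.1 and the separation of the points $y^*$, for every $\varrho\ge1$,
$$\sum_{y:\ L|y^*-\omega|\ge\varrho}|\mathbf M[u_\eta]_{x,y}|\le C\varrho^{-d-1}.$$
The constant here does not depend on $K_0$.

Suppose first that $\eta=\eta_x$. Then $|x^*-\omega|=2(1/t_0-x\cdot\eta)\le5/L$. So the off-diagonal entries of the row have absolute sum at most $C/K_0$. The diagonal entry is $a_x=\mathcal D^du_\eta(t_0(x\cdot\eta)\eta)\ge c_0$.

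Suppose next that $\eta\ne\eta_x$. We have
$$|\omega|^2=1+\frac4{t_0}\Big(\frac1{t_0}-x\cdot\eta\Big)\ge1+2|x-\eta|^2.$$
Thus every $y^*$ is at distance at least $c|\eta-\eta_x|^2$ from $\omega$, and the whole row has absolute sum at most $C(L|\eta-\eta_x|^2)^{-d-1}$. By the separation of $\Lambda$, the sum of these bounds over $\eta\ne\eta_x$ is at most $C/K_0$.

We now fix $K_0$ so large that row $x$ of $\mathbf M[u]$ is within $c_0/4$ of $a_x\mathbf 1_x$ in $\ell^1$.

*The matrix of the error is small.* The function $E=F-u$ solves $\Delta E=\kappa^2E$ and equals $F-f$ on the sphere. So $|E|^p$ is subharmonic, and its means over centered spheres of radius at most one are bounded by $C\|F-f\|_p^p$.

For $|z|<1$, let $E^*(z)$ be the supremum of $|\mathcal D^dE|^p$ over the ball of center $z$ and radius $(1-|z|)/2$. Interior elliptic estimates bound $E^*(z)$ by $C\{L(1-|z|)\}^{-dp}$ times the mean of $|E|^p$ over the ball of twice that radius. Averaging over rotations gives
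$$\int_{\mathbb S^d}E^*(tx)\,dx\le C\{L(1-t)\}^{-dp}\|F-f\|_p^p.$$

For $x,y\in\mathbb S^d$, the point $z=t_0(x+y)/2$ satisfies $1-|z|\ge1/L+c|x-y|^2$. In particular, $E^*(z)$ dominates the $p$-th power of the modulus of an entry whenever $x$ and $y$ are within $1/(2L)$ of the two nodes defining that entry. These neighborhoods are disjoint. By rotation invariance, with $x_0$ any point of the sphere,
$$\begin{aligned}\sum_{x,y\in\mathcal X}|\mathbf M[E]_{x,y}|^p&\le CL^{2d}\iint E^*\Big(t_0\frac{x+y}2\Big)\,dx\,dy\\&\le CL^{2d}\|F-f\|_p^p\int(1+L|x_0-y|^2)^{-dp}\,dy\ \le\ CL^{3d/2}\|F-f\|_p^p.\end{aligned}$$

*Conclusion.* Suppose that $\|F-f\|_p^p\le c_1kL^{-d}$. The last sum is then at most $Cc_1\#\mathcal X$. If $c_1$ is small, at least half of the rows of $\mathbf M[E]$ have $\ell^p$ norm at most $c_0/4$. Since $p\le2$, the same holds for their $\ell^2$ norm. Lemma 6.2 gives $\operatorname{rank}\mathbf M[F]\ge\frac38\#\mathcal X$, and (6) gives $N\ge ckL^{d/2}$. ∎

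**Remark 6.1 (The Euclidean case).** Let $F$ be a sum of $N$ multiples of translates of $e^{-\kappa|x|^2/2}$ on $\mathbb R^d$. Let $f=\chi(L\,\cdot)$, where $\chi$ is smooth, supported in the unit ball and equal to $1$ on $\{|x|\le1/2\}$. Write $\tilde F=e^{\kappa|x|^2/2}F$, and define $\tilde f$ likewise.

Let $x,y$ range over $(2/L)\mathbb Z^d\cap[0,1/2]^d$, and let $|v|\le1/(2L)$. The matrix $\tilde F(v+x-y)$ has rank at most $N$, while $\tilde f(v+x-y)$ is diagonal with entries at least $1$. Suppose that $\|F-f\|_{\mathbb L^p([-1,1]^d)}^p\le c_1L^{-d}$, with $1\le p\le2$ and $c_1$ small. Averaging yields a $v$ for which every row of the difference has $\ell^p$ norm at most $1/2$. Lemma 6.2 then gives $N\ge cL^d$.

Since $\|f\|_{B^s_{r,q}}\le CL^{s-d/r}$, the worst-case error on a cube is at least $cN^{-(s/d-\delta)}$ for the parameters of Theorem 4.1. This is the linear rate.

## 7 Proof of Proposition 5.2

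We fix $\eta$. For $W\subset\mathbb S^d$, let $\mathcal V(W)$ be the complex span of the functions $e^{\kappa x\cdot w}$, $w\in W$. Distances to $\mathcal V(W)$ are taken in $\mathbb L^\infty(\mathbb S^d)$. Complex coefficients are harmless, since we may take real parts at the end.

For $\xi\in\eta^\perp$, put $\langle\xi\rangle=(\kappa^2+|\xi|^2)^{1/2}$ and
$$Z(\xi)=\frac{\langle\xi\rangle\eta+\mathrm i\xi}\kappa,\qquad e_\xi(x)=e^{\kappa(x-\eta)\cdot Z(\xi)}=e^{\mathrm i\xi\cdot x-\langle\xi\rangle(1-x\cdot\eta)}.$$
The dot product is bilinear, so $Z(\xi)\cdot Z(\xi)=1$. Thus the wave packet $e_\xi$ is a Gaussian with a complex center, and $|e_\xi|\le1$ on the sphere.

### 7.1 A holomorphic Peano curve

Fix an integer $J\ge2$. Let $Q$ be a large integer and $m=Q^J$. Divide a $d$-dimensional cube into $Q^d$ equal subcubes, and repeat this to obtain generations $0,\dots,J$. We call the $m^d$ cubes of generation $J$ *cells*.

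A family $(y_I)$ indexed by the cells, with values in a fixed finite-dimensional complex space, is called *regular* if $|y_I|\le C$ and
$$|y_I-y_{I'}|\le CQ^{-g}\quad\text{whenever $I$ and $I'$ lie in the same cube of generation $g$.}$$
All constants in this section are independent of $Q$.

**Lemma 7.1.** *There is a regular family of numbers $\theta_I\in[0,1]$ with the following property. Let $A>0$, let $0<\gamma\le m^{-d}Q^{-3}$, and let $(y_I)$ be regular. Then there is a map $G$, holomorphic near the closed unit disc, such that on this disc*
$$|G|\le C,\qquad|G(v)-G(v')|^2\le Cm^{d-2}Q^5|v-v'|,\tag{7}$$
$$|G(e^{-\mathrm i\theta_I-\gamma})-y_I|\le Cm^{-A},\qquad|G(v)|\le Cm^{-A}\ \text{ for }|v|\le1/2.\tag{8}$$

*Proof.* Put $\Gamma=Q^{1/J}$ and $s_g=(Q^d\Gamma^2)^{-g}$. Label each cube $I$ of generation $g$ by its word $(n_1,\dots,n_g)$, with $0\le n_i<Q^d$, and set $\theta_I=\sum_in_is_i$. Descendants $I'$ of $I$ satisfy $0\le\theta_{I'}-\theta_I\le s_g/\Gamma^2$. Consequently the family is regular, and the numbers of generation $g$ are $s_g/2$-separated.

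For a large integer $K$, let $\chi(v)=\{1-(v/(1+v))^K\}^K$. On $\operatorname{Re}v\ge0$ we have
$$|\chi(v)|+|\chi'(v)|\le C(1+|v|)^{-K},\qquad|\chi(v)-1|\le C|v|^K.$$
For $I$ of generation $g$, put $\chi_I(v)=\chi\big(\Gamma(1-ve^{\mathrm i\theta_I})/s_g\big)$. By the separation, the sums over one generation satisfy, on the closed disc,
$$\sum_I|\chi_I|\le C,\qquad\sum_I|\chi_I'|\le C\Gamma/s_g.$$
The first sum is $O(\Gamma^{-K})$ when $|v|\le1/2$. Now let $I'$ be a cell, and note that $\gamma\le s_J/\Gamma^2$. At $v=e^{-\mathrm i\theta_{I'}-\gamma}$, the term with $I\supset I'$ is $1+O(\Gamma^{-K})$. The other terms have absolute sum $O(\Gamma^{-K})$.

Extend $(y_I)$ to all generations by giving each cube the value of one of its cells. Let $I^-$ be the parent of $I$, with $y_{I^-}=0$ for the initial cube. Set
$$G=\sum_{g=0}^JG_g,\qquad G_g=\sum_{I\text{ of generation }g}(y_I-y_{I^-})\chi_I.$$
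The sum telescopes along the ancestors of a cell. This gives (8) once $K\ge AJ^2$.

Finally, $|G_g|\le CQ^{-(g-1)_+}$ and $|G_g'|\le CQ^{1-g}\Gamma/s_g$. Hence
$$|G_g(v)-G_g(v')|^2\le CQ^{2-2g}(\Gamma/s_g)|v-v'|.$$
Because $d\ge2$, the factor on the right is largest for $g=J$, where it equals $Cm^{d-2}Q^4\Gamma$. This gives (7). ∎

### 7.2 From complex centers to real centers

**Lemma 7.2.** *Consider a cube in $\eta^\perp$ with center $\xi_0$, where $0<|\xi_0|\le m^2$, and diameter at most $|\xi_0|/2$. Let $\xi_I$ be the centers of its cells. For every $A>0$ there is a set $W\subset\mathbb S^d$ with*
$$\#W\le CQ\,(m^dQ^5)^{J/(J-1)}$$
*such that every $e_{\xi_I}$ is within $Cm^{-A}$ of $\mathcal V(W)$.*

*Proof.* Put $X=m^dQ^5$ and $\gamma=X^{-J/(J-1)}$.

*The curve.* Let $t(\xi)=\operatorname{arsinh}(|\xi|/\kappa)$ and $h=1+t(\xi_0)$. Note that $e^h\approx\langle\xi_I\rangle\le Cm^2$. Consider the complexified great circle
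$$\mathbf c(\zeta)=\eta\cos\zeta+\frac{\xi_0}{|\xi_0|}\sin\zeta.$$
Let $S_I$ be the real skew-symmetric matrix that generates the shortest rotation from $\xi_0/|\xi_0|$ to $\xi_I/|\xi_I|$. This rotation fixes $\eta$, so
$$Z(\xi_I)=e^{S_I}\mathbf c(\mathrm it(\xi_I)).$$
Set $\zeta_I=\theta_I+\mathrm i(h-\gamma)$. On the cube, $t(\xi)$ and $\xi/|\xi|$ are Lipschitz with constant $C/|\xi_0|$. Hence the family $y_I=(\mathrm it(\xi_I)-\zeta_I,\,S_I)$ is regular.

Take $G$ from Lemma 7.1, with $A+2$ in place of $A$. On the strip $|\operatorname{Im}\zeta|\le h$, define
$$(\alpha(\zeta),S(\zeta))=G(e^{-\mathrm i\zeta-h})+\overline{G(e^{-\mathrm i\bar\zeta-h})},\qquad z(\zeta)=e^{S(\zeta)}\mathbf c(\zeta+\alpha(\zeta)).$$
The curve $z$ is holomorphic and $2\pi$-periodic, and $|z|\le Ce^h$. For real $\zeta$, the number $\alpha(\zeta)$ is real and $S(\zeta)$ is real and skew-symmetric, so $z(\zeta)\in\mathbb S^d$. When $\operatorname{Im}\zeta\ge0$, the conjugated term is $O(m^{-A-2})$ by (8). In particular,
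$$z(\zeta_I)=Z(\xi_I)+O(m^{-A}).\tag{9}$$

*Growth along the curve.* Fix $I$. Write $v=e^{-\mathrm i\zeta-h}$ and $v_I=e^{-\mathrm i\theta_I-\gamma}$. We claim that on the strip
$$|z(\zeta)-Z(\xi_I)|^2\le Ce^{2h}m^{d-2}Q^5|v-v_I|+C.\tag{10}$$
If $|v-v_I|\ge1/4$, this follows from $|z|\le Ce^h$. Otherwise $\operatorname{Im}\zeta>0$, and $|\zeta-\zeta_I|\le C|v-v_I|$ modulo $2\pi$. The map $(\zeta',S)\mapsto e^S\mathbf c(\zeta')$ is Lipschitz with constant $Ce^h$ on the relevant range. So (10) follows from (7) and (8).

For $y\in\mathbb R^{d+1}$ and $\lambda>0$ we have
$$|y|-\eta\cdot y\le4|y-\lambda\eta|^2/\lambda.$$
Indeed, if $|y-\lambda\eta|\le\lambda/2$, the left side equals $|y-(\eta\cdot y)\eta|^2/(|y|+\eta\cdot y)$, with denominator at least $\lambda$. Otherwise we use that it is at most $2|y-\lambda\eta|$.

Apply this to $y=\operatorname{Re}z(\zeta)$ and $\lambda\eta=\operatorname{Re}Z(\xi_I)$, so that $\lambda\approx e^h$. By (10) and $X\gamma\le1$, for all $x\in\mathbb S^d$,
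$$\operatorname{Re}\{\kappa(x-\eta)\cdot z(\zeta)\}\le CX|1-ve^{\mathrm i\theta_I}|+C.\tag{11}$$

*Removing the growth.* Since $|v|\le1$, the number $1-ve^{\mathrm i\theta_I}$ has non-negative real part and modulus at most $2$. Using the principal branch, define
$$\Omega(\zeta)=C_1X(1-ve^{\mathrm i\theta_I})^{1-1/J}.$$
Then $\operatorname{Re}\Omega\ge c\,C_1X|1-ve^{\mathrm i\theta_I}|$. Our choice of $\gamma$ gives $0\le\Omega(\zeta_I)\le C_1$. By (11), for a large constant $C_1$, the periodic holomorphic function
$$H_x(\zeta)=\exp\{\kappa(x-\eta)\cdot z(\zeta)-\Omega(\zeta)\}$$
is bounded on the open strip, uniformly in $x$ and $I$.

*Sampling.* The Fourier coefficient of $H_x$ of order $l$ is at most $Ce^{-h|l|}$ in modulus. Put $D=\lceil Q/\gamma\rceil$. Interpolate $H_x$ by a trigonometric polynomial of degree $D$ at the $2D+1$ equispaced real nodes. Interpolation replaces each frequency $|l|>D$ by one of smaller modulus. Since $\operatorname{Im}\zeta_I=h-\gamma$, the error at $\zeta_I$ is at most
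$$C\sum_{|l|>D}e^{-\gamma|l|}\le Ce^{-Q}/\gamma\le Cm^{-A}.$$

Let $W\subset\mathbb S^d$ be the image of the nodes under $z$. This set does not depend on $I$. As a function of $x$, the value of the interpolant at $\zeta_I$ belongs to $\mathcal V(W)$. By (9), we have $e^{\Omega(\zeta_I)}H_x(\zeta_I)=e_{\xi_I}(x)+O(m^{-A})$. This proves the lemma. ∎

### 7.3 End of the proof

We may assume that $L$ is large. Below, $A'$ denotes a constant that can be taken as large as we wish.

*A needlet is a superposition of wave packets.* Let $\Phi$ be the decaying fundamental solution of $\kappa^2-\Delta$ on $\mathbb R^{d+1}$. For $x\in\mathbb S^d$, Green's formula gives
$$\varphi_{j,\eta}(x)=\int_{|y|=1+1/L}\big\{\Phi(x-y)\,\partial_nu_\eta(y)-u_\eta(y)\,\partial_{n(y)}\Phi(x-y)\big\}\,dy.$$
In this integral $|\Phi|+|\nabla\Phi|\le CL^d$. By Lemma 6.1, we may restrict it to the cap $\big|y/|y|-\eta\big|\le L^{-1/2}$ at a cost of $O(L^{-A})$.

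On this cap $y\cdot\eta\ge1+1/(4L)>x\cdot\eta$. The partial Fourier transform along $\eta^\perp$ therefore yields Weyl's formula
$$\Phi(x-y)=\frac1{(2\pi)^d}\int_{\eta^\perp}e_\xi(x)\,\frac{e^{-\mathrm i\xi\cdot y-\langle\xi\rangle(y\cdot\eta-1)}}{2\langle\xi\rangle}\,d\xi.$$
Substituting it, we find a function $a$ with $|a(\xi)|\le CLe^{-|\xi|/(4L)}$ such that
$$\varphi_{j,\eta}=\int_{L^{-A'}\le|\xi|\le L^{1+\varepsilon}}a(\xi)\,e_\xi\,d\xi+O(L^{-A}).\tag{12}$$
Since $\int|a|\le CL^{d+1}$, it suffices to find one set $W$ such that every $e_\xi$ in (12) is within $CL^{-A'}$ of $\mathcal V(W)$.

*Reduction to grids.* Take $J\ge\max(2,1/\varepsilon)$ and $Q=\lceil L^{(1/2+\varepsilon)/J}\rceil$, so that $m\approx L^{1/2+\varepsilon}$. Cover the range of $\xi$ in (12) by $O(\log L)$ cubes, each with diameter at most half the distance from its center $\xi_0$ to the origin. Their centers satisfy $|\xi_0|\le2L^{1+\varepsilon}\le m^2$.

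The projection of $x\in\mathbb S^d$ on $\eta^\perp$ has squared length at most $2(1-x\cdot\eta)$. Differentiating $e_\xi$ therefore gives, uniformly in $x$,
$$|\partial_\xi^\beta e_\xi(x)|\le C_\beta\langle\xi\rangle^{-|\beta|/2}.$$
For $\xi$ in one of the cubes, use tensor Lagrange interpolation on a block of $K^d$ neighboring cell centers. It expresses $e_\xi$ as a combination of the $e_{\xi_I}$ with bounded coefficients, up to an error
$$C\big(|\xi_0|^{1/2}/m\big)^K\le CL^{-K\varepsilon/2}.$$
For $K$ large, this is $O(L^{-A'})$.

*Counting the centers.* Apply Lemma 7.2 to each cube with accuracy $O(L^{-A'})$, and let $W$ be the union of the resulting sets. It has the required property, and
$$\#W\le C(\log L)\,Q\,(m^dQ^5)^{J/(J-1)}\le CL^{d/2+C_2\varepsilon},$$
where $C_2$ depends only on $d$. Since $\varepsilon$ is arbitrary, Proposition 5.2 follows. ∎
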